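# RandomBoost versus Sparse Ensembles: Tight Bounds on What Randomization Can Save

Claude

*Autonomous unpublished manuscript*

**Abstract.** RandomBoost handles $k$ classes with one coefficient vector of length $n$, by applying a Gaussian matrix for each class to the outputs of $T$ weak classifiers. We determine how much smaller than a conventional ensemble such a model can be. Let $\rho$ be the least $n+T$ that allows zero training error with probability at least $1/2$. Let $\sigma$ be the least number of nonzero coefficients in a conventional ensemble with zero training error. When the pool of weak classifiers has size polynomial in $k$, we prove that $\Omega(\sigma/\sqrt k)\le\rho\le k\sigma$ on every separable data set, whatever its margin or size. Explicit data sets attain both ends up to constant factors, and we also find the order of the largest saving for all larger pools.

The main step is geometric. An open convex set in $\mathbb R^D$ that meets a random $n$-dimensional subspace with probability at least $1/2$ contains a vector with $O\big(\sqrt{nD/\ln(e+D/n)}\big)$ nonzero entries. This order is optimal for all $n\le D$.

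## I. Introduction

The size of a multi-class classifier becomes a concern as soon as there are many classes. A boosted ensemble with $T$ weak classifiers and $k$ classes is normally described by a $k\times T$ matrix of coefficients. One way to reduce this cost is to make the matrix sparse, as $\ell_1$-regularized MultiBoost does [3].

Paisitkriangkrai, Shen, Shi and van den Hengel proposed another way, RandomBoost [1]. Its variant RBoost$^{\rm proj}$, the only one studied here, projects the weak classifiers' outputs with a different random matrix for each class and learns one shared vector. They prove that this model preserves a margin, and conclude that its size need not grow with $k$. Their analysis is sufficient rather than necessary. It assumes a margin, and it ignores the fact that a booster chooses weak classifiers after seeing the random matrices. We ask how large a saving any analysis could establish, on any data set.

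This paper contributes the following.

- We give the optimal bound on the sparsest point of an open convex set that is hit by a random subspace.
- We deduce that RandomBoost saves at most a factor $O(\sqrt k)$ over the sparsest conventional ensemble, on every separable data set with a pool of polynomial size. If the weak classifiers are fixed before the matrices are drawn, the factor is $O(\sqrt{k/\ln k})$ for any pool.
- We construct data sets that attain both savings. The factor $\sqrt k$ is attained with a single projected dimension.
- We construct a data set on which RandomBoost is larger by a factor of order $k$, which is the worst possible.

All these results concern the existence of models with zero training error, independently of the training algorithm.

## II. Related work

Most guarantees for classification after random projection assume a margin [4], [5]. The closest to our subject are those of Shi *et al.* [2] and Paisitkriangkrai *et al.* [1], which treat the single-vector model. Other relevant work falls into three groups.

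*Random subspaces.* Gordon's inequality [6] and the theory of Amelunxen *et al.* [7] determine when a random subspace meets a convex cone. Bandeira *et al.* apply these tools to classification [8]. Larsen *et al.* apply Gordon's theorem to training in random subspaces, and compare such training with pruning empirically [9]. These works locate the required dimension, but do not derive a sparse solution from it.

*Sparsity and coordinate sections.* Maurey's sampling argument [10] sparsifies an ensemble that has a large margin [11]. Its bound deteriorates as the margin shrinks or the sample grows. Giannopoulos and Milman [12] and Rudelson and Vershynin [13] give coordinate versions of theorems on random subspaces. Their geometric results concern the shape of sections or projections of convex bodies. We instead need a small coordinate subspace that meets a set not containing the origin.

*Random output codes.* Daniely *et al.* show that short random codes can have large approximation error [14]. Their model has a separate binary classifier for each code column.

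We know of no earlier comparison between random projection and sparsity that holds on every data set. Our proof borrows three classical ideas: a change of density [15], the comparison of random coordinate selection with a Gaussian process [16], and the freezing of saturated coordinates [17].

**Notation.** The training set is $S=\{(x_i,y_i)\}_{i=1}^m$, with labels in $[k]=\{1,\dots,k\}$ and $k\ge2$. The pool consists of $N$ real-valued weak classifiers $h_1,\dots,h_N$. Rows and columns of a matrix $W$ are written $W_{r:}$ and $W_{:j}$. Gaussian vectors and matrices have independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $x,D>0$ put
$$\Psi(x,D)=\sqrt{\frac{xD}{\ln(e+D/x)}}.$$
This function increases in each argument. It satisfies $\Psi(tx,tD)=t\Psi(x,D)$ and $\min(x,D)\le2\Psi(x,D)$.

## III. Our approach

The coefficient matrices that classify $S$ correctly form an open convex cone. RandomBoost looks for a point of this cone in a random subspace, while a sparse ensemble looks in a coordinate subspace. We compare the dimensions that the two searches need. Proofs of the theorems are in the appendices.

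### A. Measures of model size

Scores $F_1,\dots,F_k$ *separate* $S$ if $F_{y_i}(x_i)>F_r(x_i)$ for all $i$ and all $r\ne y_i$.

**Definition 1 (Sparse Size).** A conventional ensemble has scores $F_r=\sum_jW_{rj}h_j$. The sparse size $\sigma$ is the least number of nonzero entries in a matrix $W$ that separates $S$. We always assume that such a matrix exists.

A *list* of length $T$ is a vector $H(x)=(\pm h_{j_1}(x),\dots,\pm h_{j_T}(x))^\top$, with repetitions allowed. Given independent Gaussian matrices $P^{(1)},\dots,P^{(k)}\in\mathbb R^{n\times T}$, RandomBoost uses the scores
$$F_r(x)=\langle v,P^{(r)}H(x)\rangle,\qquad v\in\mathbb R^n.$$

**Definition 2 (RandomBoost Size).** The size $\rho$ is the least $n+T$ such that, with probability at least $1/2$, some list and some $v$ separate $S$. The size $\rho_0$ is defined in the same way, except that the list is fixed before the matrices are drawn.

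Thus RandomBoost pays for its coefficients and weak classifiers, and gets its random matrices for free. Counting both items for a conventional ensemble would change $\sigma$ by at most a factor of two. As in Theorem 2 of [1], the vector $v$ is unconstrained. Our lower bounds on $\rho$ therefore also cover the constraint $v\ge0$ used by the algorithm in [1].

### B. From random subspaces to sparse vectors

**Theorem 1 (Sparse Points).** *Let $K\subseteq\mathbb R^D$ be open and convex, let $G\in\mathbb R^{D\times n}$ be Gaussian, and let $b\ge0$. If*
$$\Pr(\exists v:\ Gv\in K)\ge e^{-b},$$
*then $K$ contains a vector with at most $C\,\Psi(n+b,D)$ nonzero entries.*

*Conversely, for all $1\le n\le D$ there is an open convex cone for which this probability is at least $1/2$, and all of whose vectors have at least $c\,\Psi(n,D)$ nonzero entries.*

The set $K$ may be arbitrarily thin and may have any number of facets. For example, it may be a strict sublevel set of any finite convex loss. The parameter $b$ will pay for choosing the weak classifiers adaptively.

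### C. Model size on arbitrary data

**Theorem 2 (Limits of Randomization).** *For every separable data set and every pool of size $N$,*
$$\rho\le\rho_0\le k\sigma,\qquad \sigma\le C\rho_0\sqrt{k/\ln k},\qquad \sigma\le C\rho\,\min\{k,\Psi(\ln 2N,k)\}.$$
*In particular, if $N\le k^A$ with $A\ge1$, then $\sigma\le CA\sqrt k\,\rho$.*

Table I collects these bounds. Section IV shows that every entry is attained.

**Table I.** Extreme ratios over all separable data sets, up to constant factors, for large $k$.

| Weak classifiers | Largest saving | Largest overhead |
|---|---|---|
| Fixed in advance | $\sqrt{k/\ln k}$ | $k$ |
| Adaptive, pool size at most $4k^3$ | $\sqrt k$ | $k$ |
| Adaptive, pool size at most $N$, where $N\ge4k^3$ | $\min\{k,\Psi(\ln2N,k)\}$ | $k$ |

A saving of order $k$ is therefore possible only with a pool that is exponentially large in $k$.

### D. Discussion

**The margin guarantee certifies no saving.** Suppose that a $\pm1$-valued list has margin $\gamma\in(0,2]$ in the sense of [1]. This means that there are unit vectors $w_r$ such that the functions $f_r=\langle w_r,H\rangle/\sqrt T$ satisfy $f_{y_i}(x_i)-f_r(x_i)\ge\gamma$ for $r\ne y_i$. For $\epsilon,\delta\in(0,1)$, Theorem 2 of [1] gives a projected margin of
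$$\frac{(1+\epsilon)\gamma/\sqrt{2k}-2\epsilon}{1-\epsilon}\quad\text{when}\quad n>\frac{12}{3\epsilon^2-2\epsilon^3}\ln\frac{6m(k-1)}\delta .$$
This margin is positive only if $\epsilon<\gamma/\sqrt{2k}$, and then $n>8k\gamma^{-2}\ln(3mk)$.

Now apply Maurey's argument. Since $\|w_r\|_1\le\sqrt T$, each $f_r$ is the mean of a random element of $\{0,\pm h_1,\dots,\pm h_N\}$ with values in $[-1,1]$. Replace it by an average of $L=\lfloor8\gamma^{-2}\ln(mk)\rfloor+1$ independent draws. By Hoeffding's inequality, each of the $mk$ scores moves by $\gamma/2$ or more in the harmful direction with probability at most $e^{-L\gamma^2/8}<1/(mk)$. Some outcome therefore separates $S$, and
$$\sigma\le kL\le 8k\gamma^{-2}\ln(3mk)<n.$$
So for $\pm1$-valued weak classifiers, a saving can occur only outside the range of that guarantee.

## IV. Artificial data sets

In both families below, the weak classifiers are the coordinates of $x$. On $\pm1$-valued inputs they are decision stumps.

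### A. Noisy codewords

Fix codewords $z_1,\dots,z_k\in\{\pm1\}^N$ and an integer $q\ge1$. In the *Boolean version*, class $y$ consists of all sign vectors within Hamming distance $q$ of $z_y$. In the *real version*, it consists of the $2N$ points $(z_y\pm qe_j)/(q+1)\in[-1,1]^N$, where the $e_j$ are the standard basis vectors. Such noise defeats a sparse classifier, but has little effect on one with dense Gaussian coefficients.

**Theorem 3 (Largest Saving).** *For all sufficiently large $k$, the Boolean version gives the following data sets.*

*(a) One with $N\le2k^2$ and $\sigma\ge c\rho_0\sqrt{k/\ln k}$.*

*(b) For each $N_0\ge4k^3$, one with $N\le N_0$ and $\sigma\ge c\rho\min\{k,\Psi(\ln2N_0,k)\}$. This saving is achieved with $n=1$ and $v=1$.*

*In (a), and in (b) with $N_0=4k^3$, the real version gives the same bounds with $m\le8k^4$.*

### B. Conjunctions

Take $k$ blocks of coordinates $(r,0),(r,1),\dots,(r,k)$, for $r\in[k]$, and call $(r,0)$ the *gate* of block $r$. A sample belongs to class $y$ when block $y$ is its only block consisting entirely of $+1$.

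We use only polynomially many such samples. Restrict the rows of a Hadamard matrix of order in $[k^2,2k^2)$ to $k^2$ columns, indexed by the non-gate coordinates. Let $\mathcal Z$ consist of these rows and their negatives, so that $pp^\top$ averages to the identity over $p\in\mathcal Z$. For $y\ne r$, $a\in[k]$ and $p\in\mathcal Z$, define a sample $x(y,r,a,p)$ of class $y$ as follows:

- Block $y$ is all $+1$.
- Block $r$ is all $+1$, except for a $-1$ at $(r,a)$.
- Every other block has gate $-1$ and agrees with $p$ elsewhere.

**Theorem 4 (Largest Overhead).** *This data set has $N=k(k+1)$, $m\le4k^5$ and $\sigma\le k(k+1)$. For all sufficiently large $k$, it has $\rho\ge k^3/200\ge k\sigma/400$.*

## V. Conclusion

Sharing one vector through random projections can make a multi-class model smaller than every conventional ensemble. With a pool of polynomial size, the largest saving is of order $\sqrt k$ and the largest overhead is of order $k$. The square root comes from a general relation between random subspaces and sparse points of convex sets.

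We have not optimized the constants. Our Boolean examples of saving have very many samples, while those of polynomial size use real-valued weak classifiers. It remains open whether one data set of polynomial size attains the factor $\sqrt k$ with $\pm1$-valued weak classifiers. A comparable theory for the ranking variant of [1] is also open.

## Appendix A. Proof of Theorem 1

Write $\omega(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$ for the Gaussian width of $A$, and $B_2$ for the Euclidean unit ball. We use the following standard facts [6], [18], [19].

**(F1)** A 1-Lipschitz function of a Gaussian vector has variance at most 1. It deviates from its mean by $t$ or more in a given direction with probability at most $e^{-t^2/2}$.

**(F2)** For Gaussian $G\in\mathbb R^{D\times n}$, we have $\mathbb E\|G\|_{\rm op}\le\sqrt D+\sqrt n$. For every nonempty compact set $A$ of unit vectors, Gordon's inequality gives
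$$\mathbb E\min_{\|v\|_2=1}\max_{a\in A}\langle a,Gv\rangle\ge\omega(A)-\sqrt n.$$

**(F3)** Let $\xi_j\ge0$ be independent integrable variables, let $\varepsilon_j$ be independent random signs, independent of the $\xi_j$, and let $A$ be bounded. Symmetrization and contraction give
$$\mathbb E\sup_{a\in A}\sum_j(\mathbb E\xi_j-\xi_j)|a_j|\le2\,\mathbb E\sup_{a\in A}\sum_j\varepsilon_j\xi_ja_j.$$

**(F4)** We have $\Pr(\chi_d^2\le td)\le(et)^{d/2}$. The expected maximum of $M$ centered normal variables of variance at most $s^2$ is at most $s\sqrt{2\ln M}$.

**Upper bound.** Assume $0\notin K$, since otherwise there is nothing to prove. Consider the closed convex cone
$$\mathcal C=\{a:\langle a,w\rangle\ge0\text{ for all }w\in K\}.$$
It is not $\{0\}$, by the separation theorem. Its nonzero members are strictly positive on $K$, because $K$ is open.

For $J\subseteq[D]$, let $\mathcal C_J$ consist of the members of $\mathcal C$ that vanish on $J$. If no vector of $K$ is supported on $J$, separating $K$ from that coordinate subspace gives a nonzero member of $\mathcal C_J$. It therefore suffices to find a small $J$ with $\mathcal C_J=\{0\}$.

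Let $A$ be the set of unit vectors in $\mathcal C$. The function
$$G\mapsto\min_{\|v\|_2=1}\max_{a\in A}\langle a,-Gv\rangle$$
is 1-Lipschitz, and it is negative whenever the range of $G$ meets $K$. By (F1) and (F2), $\omega(A)\le\sqrt n+\sqrt{2b}$. The supremum over $\mathcal C\cap B_2$ is the positive part of the supremum over $A$, so the variance bound gives
$$\omega(\mathcal C\cap B_2)\le\omega_0:=\sqrt n+\sqrt{2b}+1.$$

Define the *spread* of a cone by
$$\kappa(\mathcal C)=\max_{0\ne a\in\mathcal C}\frac{\|a\|_2^4}{\|a\|_4^4},\qquad\kappa(\{0\})=0.$$
It is at most $D$. Put $\theta=2^{-25}$ and $d=(8\omega_0/\theta)^2\le C(n+b)$.

Apply Lemma 2 below with $s=D,D/4,D/16,\dots$, for as long as $s\ge d$. Each step adds at most $C\Psi(d,s)$ coordinates to $J$ and passes to a subcone of spread at most $s/4$. The width bound holds for every subcone. Since $\ln(e+t)\le(1+\ln4)\ln(e+t/4)$, we have $\Psi(d,s/4)\le0.8\,\Psi(d,s)$. These steps therefore add at most $C\Psi(d,D)$ coordinates in total.

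The remaining cone has spread at most $\min(d,D)\le2\Psi(d,D)$. Lemma 3 reduces it to $\{0\}$ with at most that many further coordinates. Hence $|J|\le C\Psi(n+b,D)$.

**Lower bound.** For a unit vector $z\in\mathbb R^D$, choose $v=G^\top z/\|G^\top z\|_2$. Since $G^\top z$ and $(I-zz^\top)G$ are independent,
$$Gv\ \text{ has the law of }\ \chi_nz+(I-zz^\top)g,\tag{1}$$
where $g$ is Gaussian and independent of $\chi_n$.

Let $q=\lfloor c_1\Psi(n,D)\rfloor$ for a small constant $c_1\le1/4$, so that $q\le D/4$. Let $K$ consist of all $w$ such that $\langle w,x\rangle>0$ for every sign vector $x$ with at most $q$ minus signs. Every $w\in K$ has more than $q$ nonzero entries. Otherwise, flipping the all-ones vector $\mathbf 1$ on the support of $w$ would negate the inner product. If $q=0$, then $K$ is a half-space and is hit almost surely, so assume $q\ge1$.

Use (1) with $z=\mathbf 1/\sqrt D$. For every sign vector $x$ as above, the resulting $w$ satisfies
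$$\langle w,x\rangle\ge\tfrac12\chi_n\sqrt D-2M,\qquad M=\max_{|E|\le q}\langle\mathbf 1_E,(I-zz^\top)g\rangle\ge0.$$
There are at most $(eD/q)^q$ sets $E$. By (F4) and Markov's inequality, with probability at least $1/2$ we have both
$$\chi_n^2\ge\frac n{16e}\qquad\text{and}\qquad M\le4q\sqrt{2\ln(eD/q)}.$$
The function $t\sqrt{\ln(eD/t)}$ increases on $(0,D]$, and $D/\Psi(n,D)\le e+D/n$. Therefore
$$q\sqrt{\ln(eD/q)}\le c_1\sqrt{1+\ln(e/c_1)}\,\sqrt{nD}.$$
For small enough $c_1$, this gives $w\in K$. ∎

## Appendix B. Proof of Theorem 2

Clearly $\rho\le\rho_0$. List the $T\le\sigma$ weak classifiers used by a sparsest ensemble, and take $n=(k-1)T$. Almost surely, the map $v\mapsto\big(v^\top(P^{(r)}-P^{(1)})\big)_{r=2}^k$ is onto. Some $v$ then reproduces all score differences of the ensemble, so $\rho_0\le k\sigma$.

For any fixed list $H$ of length $T$, the matrices $V\in\mathbb R^{k\times T}$ for which $VH(x)$ separates $S$ form an open convex set. Each such $V$ has at least $\sigma$ nonzero entries, since merging repeated weak classifiers creates no new ones. The matrix with rows $v^\top P^{(r)}$ can be written as $Gv$, with $G\in\mathbb R^{kT\times n}$ Gaussian.

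For the pair $(n,T)$ that defines $\rho_0$, Theorem 1 gives
$$\sigma\le C\Psi(n+\ln2,kT)\le C\rho_0\Psi(1,k)\le C\rho_0\sqrt{k/\ln k}.$$

For the pair that defines $\rho$, one of the $(2N)^T$ lists succeeds with probability at least $\frac12(2N)^{-T}$. Hence
$$\sigma\le C\Psi(n+\ln2+T\ln2N,\,kT)\le C\rho\,\Psi(\ln2N,k).$$
Also $\sigma\le kT\le k\rho$. The last claim follows from $\ln2N\le2A\ln k$ and $\Psi(\ln k,k)\le\sqrt{2k}$. ∎

## Appendix C. Proof of Theorem 3

For a matrix $W$ and classes $y\ne r$, write $u=W_{y:}-W_{r:}$.

If $W$ separates either version, then $u$ has more than $q$ nonzero entries. In the Boolean version we could otherwise flip $z_y$ on the support of $u$. In the real version we would otherwise have $\langle u,z_y\rangle>q\|u\|_\infty\ge\|u\|_1$, which is impossible. Averaging over pairs of rows gives
$$\sigma\ge kq/2.\tag{2}$$

Conversely, let $\|u\|_{(q)}$ be the sum of the $q$ largest $|u_j|$. Then $W$ separates the data if, for all $y\ne r$,
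$$\langle u,z_y\rangle>2\|u\|_{(q)}\ \ \text{(Boolean)},\qquad\langle u,z_y\rangle>q\|u\|_\infty\ \ \text{(real)}.\tag{3}$$
Verifying (3) also shows that the classes are disjoint. The random estimates below hold simultaneously for all $y\ne r$, with probability tending to one as $k\to\infty$.

**Part (a).** Let $N\in[k^2,2k^2)$ be a power of two. Let $Z$ consist of $k$ rows $z_1,\dots,z_k$ of a Hadamard matrix of order $N$. List all coordinates and take $n=T=N$.

Apply (1) in the direction of $Z$, viewed as a vector in $\mathbb R^{kN}$. The resulting coefficient matrix has the law of $g+\alpha Z$, where
$$\alpha=\frac{\chi_N-\langle g,Z\rangle/\sqrt{kN}}{\sqrt{kN}}\ge\frac1{2\sqrt k}.$$
Orthogonality of the codewords and Gaussian tail bounds give
$$\langle u,z_y\rangle\ge\alpha N-C\sqrt{N\ln k}\ge\frac{\alpha N}2,$$
$$\|u\|_\infty\le2\alpha+C\sqrt{\ln k}\le C\alpha\sqrt{k\ln k}.$$
Both conditions in (3) hold for $q=\lfloor cN/\sqrt{k\ln k}\rfloor$. So $\rho_0\le2N$, and (2) proves the claim.

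**Part (b).** Let $B<2k$ be a power of two, and let $a_1,\dots,a_B$ be the rows of a Hadamard matrix of order $B$. Let $Q$ consist of all concatenations of $\lceil k/B\rceil$ blocks, each of the form $\pm a_i$. Put $T=k^2$. Index the coordinates by $(t,p)\in[T]\times Q$, and define the codewords by $z_y(t,p)=p_y$. Then
$$N=k^2(2B)^{\lceil k/B\rceil}.$$

Take $n=1$ and $v=1$. Let $g_t$ collect the $t$-th entries of the $k$ projection matrices, padded with auxiliary Gaussian entries to length $B\lceil k/B\rceil$. As the $t$-th weak classifier choose the coordinate $(t,p_t)$, where $p_t\in Q$ maximizes $\langle g_t,p_t\rangle$. Then
$$\langle u,z_y\rangle=\sum_{t=1}^T(g_{ty}-g_{tr})\,p_{ty}.$$

On one block, $g_t=B^{-1/2}\sum_i\xi_ia_i$ with independent standard normal $\xi_i$. There $p_t=\operatorname{sign}(\xi_i)a_i$ for the index $i$ that maximizes $|\xi_i|$. Sign symmetry, the identity $\sum_ia_ia_i^\top=BI$, and independence of the blocks give
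$$\mathbb E[g_tp_t^\top]=\mu I,\qquad\mu=\frac{\mathbb E\max_i|\xi_i|}{\sqrt B}\ge c\sqrt{\frac{\ln2B}B}.$$
The summands above are thus independent with mean $\mu$, and their absolute values are those of $\mathcal N(0,2)$ variables. By the sub-Gaussian Hoeffding inequality, $\langle u,z_y\rangle\ge\mu T/2$ except with probability $2e^{-c\mu^2T}\le2e^{-ck}$.

Put $q=\lfloor c_2T/\sqrt B\rfloor$ for a small constant $c_2$, so that $q\ge k$ for large $k$. The $T$ nonzero entries of $u$ are independent $\mathcal N(0,2)$ variables. Thus $\|u\|_{(q)}$ is a maximum of at most $(2eT/q)^q$ centered normal variables of variance $2q$. Except with probability $e^{-q}$,
$$\|u\|_{(q)}\le Cq\sqrt{\ln(eT/q)}\le Cc_2\sqrt{\ln(e/c_2)}\;\mu T.$$
For small $c_2$, the Boolean condition in (3) holds. Hence $\rho\le T+1$, and (2) gives $\sigma\ge c\rho k/\sqrt B$.

If $B\in[k,2k)$, then $N<4k^3$ and the saving is at least $c\sqrt k\ge c\Psi(\ln 8k^3,k)$. In this case $\|u\|_\infty\le C\sqrt{\ln k}\le C\mu\sqrt B$, so the real condition in (3) also holds for small $c_2$. That version has $m=2kN\le8k^4$.

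For general $N_0$, take the smallest $B$ for which $N\le N_0$. If $B=1$, the saving is $ck$. Otherwise, minimality gives $N_0<k^2B^{\lceil2k/B\rceil}$. Since $B<2k$, it follows that $\ln2N_0\le C(k/B)\ln2B$. Therefore
$$\Psi(\ln2N_0,k)\le Ck\sqrt{\frac{\ln 2B}{B\ln(e+B/\ln 2B)}}\le \frac{Ck}{\sqrt B},$$
as required. ∎

## Appendix D. Proof of Theorem 4

Scoring each class by the sum of its block separates the data, so $\sigma\le k(k+1)$. We first show that every separator has many nearly constant pieces in its columns. We then show that a small random model has no such pieces.

**Structure of a separator.** Let $W$ separate the data, and put $u=W_{y:}-W_{r:}$. Subtract the inequalities for the samples $x(y,r,a,p)$ and $x(r,y,a',-p)$, and repeat with $-p$ in place of $p$. This gives
$$\Big|\sum_jp_ju_j\Big|<u_{(y,a')}-u_{(r,a)},$$
where $j$ runs over the non-gate coordinates outside blocks $y$ and $r$. Put $\Delta_y=\min_{a\in[k]}\|W_{:(y,a)}\|_2$, and choose $a'$ and $a$ to attain $\Delta_y$ and $\Delta_r$. Squaring and averaging over $p$ gives
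$$\sum_j(W_{yj}-W_{rj})^2<2(\Delta_y+\Delta_r)^2.\tag{4}$$

Let $Y$ contain the $\lfloor k/2\rfloor$ classes with smallest $\Delta_y$, and let $\Delta=\max_{y\in Y}\Delta_y$. The strict inequality in (4) shows that $\Delta>0$. Let $U$ be the set of non-gate coordinates in blocks outside $Y$. Then $|U|\ge k^2/2$, and $\|W_{:j}\|_2\ge\Delta$ for $j\in U$.

Let $\Pi$ project $\mathbb R^k$ orthogonally onto the zero-sum vectors supported on $Y$. It satisfies $\sum_{y,r\in Y}(w_y-w_r)^2=2|Y|\,\|\Pi w\|_2^2$. Summing (4) over distinct $y,r\in Y$ yields
$$\sum_{j\in U}\frac{\|\Pi W_{:j}\|_2^2}{\|W_{:j}\|_2^2}\le2k.\tag{5}$$

**Probability of this structure.** Suppose $n+T\le k^3/200$, and normalize $\|v\|_2=1$. Fix a list, and let $t_j$ count the occurrences of coordinate $j$ in it. If $t_j=0$, then $W_{:j}=0$ and $j\notin U$. Otherwise $W_{:j}=\sqrt{t_j}\,G_jv$, where the matrices $G_j\in\mathbb R^{k\times n}$ are independent and Gaussian.

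Stack the $G_j$ into one matrix. By (F1) and (F2), its operator norm exceeds $k^{7/4}$ with probability at most $\exp(-ck^{7/2})$. There are at most $k^{3T}$ lists, so with probability $1-o(1)$ the norm is at most $k^{7/4}$ for all of them. Assume this holds.

Suppose that $W$ separates the data. By (5), at most $k^2/8$ indices in $U$ have a ratio above $16/k$. By the norm bound, at most $k^2/8$ have $\|G_jv\|_2^2>8k^{3/2}$. Hence there is a set $U'\subseteq U$ with $k^2/4\le|U'|\le k^2$ on which $\|\Pi G_jv\|_2^2\le128\sqrt k$.

Take a $k^{-1/2}$-net of the unit sphere of $\mathbb R^n$ with at most $(3\sqrt k)^n\le k^n$ points. The net point $v'$ nearest to $v$ satisfies
$$\big\|(\Pi G_jv')_{j\in U'}\big\|_2\le(\sqrt{128}+1)k^{5/4}\le13k^{5/4}.\tag{6}$$

For a fixed list and fixed $Y,U',v'$, the squared norm in (6) is chi-squared with $|U'|(|Y|-1)\ge k^3/9$ degrees of freedom. By (F4), for large $k$ the event (6) has probability at most $k^{-k^3/54}$. The number of choices is at most
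$$k^{3T+n}2^{k+k^2}\le k^{3k^3/200}2^{k+k^2}.$$
Since $3/200<1/54$, the model separates the data with probability $o(1)$, uniformly in $n$ and $T$. ∎

It remains to prove the three lemmas behind Theorem 1. In all of them, $\mathcal C\subseteq\mathbb R^D$ is a closed convex cone and $\theta=2^{-25}$. For $s>0$ write
$$A_s=\{a\in\mathcal C:\ \|a\|_2^2=s,\ \|a\|_4^4\le4s\}.$$

The first lemma says that vectors of nearly maximal spread must overlap. If they did not, a sum of several of them would have larger spread.

**Lemma 1.** *If $\kappa(\mathcal C)\le s$, there are weights $\lambda_j\ge0$ such that*
$$\sum_j\lambda_j\le2s,\qquad\sum_j\lambda_j^{4/3}\le4s,\qquad\sum_j\lambda_j|a_j|\ge\theta s\ \text{ for all }a\in A_s.$$

*Proof.* Assume that $A_s$ is nonempty. It is compact, and the first two conditions define a compact convex set of weights. By the minimax theorem, it suffices to find, for each finitely supported random $a\in A_s$, such weights with $\sum_j\lambda_j\mathbb E|a_j|\ge\theta s$.

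Put $\mu_j=\mathbb E|a_j|$, $\alpha_j=\mathbb Ea_j^2$ and $\beta_j=\mathbb Ea_j^4$. Then $\sum\alpha_j=s$ and $\sum\alpha_j^2\le\sum\beta_j\le4s$.

Let $w\in\mathcal C$ be the sum of eight independent copies of $a$. We have $\mathbb E\|w\|_2^2=8s+56\|\mathbb Ea\|_2^2\ge8s$. In the expansion of $\mathbb Ew_j^4$, eight terms equal $\beta_j$. By Cauchy–Schwarz, each other term is at most $\alpha_j\sqrt{\beta_j}$. The bound on the spread now gives
$$64s^2\le\mathbb E\|w\|_2^4\le s\,\mathbb E\|w\|_4^4\le s\Big(32s+8^4\sum_j\alpha_j\sqrt{\beta_j}\Big).$$
Thus $\sum\alpha_j\sqrt{\beta_j}\ge2^{-7}s$, and Cauchy–Schwarz gives $\sum\alpha_j^2\ge2^{-16}s$.

Take $\lambda_j=\alpha_j^{3/2}$. Then $\sum\lambda_j^{4/3}\le4s$ and $\sum\lambda_j\le(\sum\alpha_j\sum\alpha_j^2)^{1/2}\le2s$. Hölder's inequality gives $\alpha_j\le\mu_j^{2/3}\beta_j^{1/3}$, and a second application gives
$$2^{-16}s\le\sum_j\alpha_j^2\le\sum_j(\lambda_j\mu_j)^{2/3}\beta_j^{1/3}\le\Big(\sum_j\lambda_j\mu_j\Big)^{2/3}(4s)^{1/3}.$$
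Hence $\sum\lambda_j\mu_j\ge2^{-25}s$. ∎

**Lemma 2.** *Suppose that $\omega(\mathcal C\cap B_2)\le\omega_0$, that $\kappa(\mathcal C)\le s$, and that $s\ge d=(8\omega_0/\theta)^2>0$. Then some $J$ with $|J|\le C\Psi(d,s)$ satisfies $\kappa(\mathcal C_J)\le s/4$.*

*Proof.* After rescaling, any vector of spread above $s/4$ lies in $A_s$. So it suffices that no member of $A_s$ vanishes on $J$. Take the weights of Lemma 1, and put
$$\eta=\sqrt{d/s}\le1,\qquad x_j=\eta\lambda_j,\qquad c_0=\sqrt{2/\pi},\qquad I=\{j:0<x_j<c_0\}.$$
For $j\in I$, define $\tau_j>0$ by $c_0e^{-\tau_j^2/2}=x_j$. Set $\tau_j=0$ if $x_j\ge c_0$, and $\tau_j=\infty$ if $x_j=0$. Draw a Gaussian vector $g$ and let $J=\{j:|g_j|\ge\tau_j\}$. Let $\delta_j$ indicate that $j\in J$, and put $p_j=\mathbb E\delta_j$. For $j\in I$, the choice of $\tau_j$ gives $\mathbb E[|g_j|\delta_j]=x_j$.

*No member of $A_s$ vanishes on $J$.* Consider the nonnegative variable
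$$X=\sup_{a\in A_s\cup\{0\}}\sum_{j\in I}x_j\Big(1-\frac{\delta_j}{p_j}\Big)|a_j|.$$
The signs $\varepsilon_j=\operatorname{sign}g_j$ are independent of the $\delta_j$. Given $(\varepsilon_i\delta_i)_{i\in I}$, the conditional mean of $g_j$ is $\varepsilon_j\delta_jx_j/p_j$ for $j\in I$, and zero otherwise. By (F3) and Jensen's inequality,
$$\mathbb EX\le2\,\omega(A_s\cup\{0\})\le2\omega_0\sqrt s.$$
If some $a\in A_s$ vanishes on $J$, then $x_j|a_j|=0$ for $j\notin I$, and so
$$X\ge\sum_jx_j|a_j|\ge\eta\theta s=8\omega_0\sqrt s.$$
This has probability at most $1/4$.

*The set $J$ is small.* Whenever $x_j>0$, we have $p_j\le x_j/\max(\tau_j,c_0)$. If $\lambda_j\le\eta^{-1/2}$, then $x_j\le\sqrt\eta$, so $\max(\tau_j,c_0)\ge c\sqrt{\ln(e/\eta)}$. The remaining weights sum to at most $\eta^{1/6}\sum\lambda_j^{4/3}\le4\eta^{1/6}s$. Therefore
$$\mathbb E|J|\le\frac{C\eta s}{\sqrt{\ln(e/\eta)}}+C\eta^{7/6}s\le\frac{C\eta s}{\sqrt{\ln(e/\eta)}}\le C\Psi(d,s).$$
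With probability at least $1/2$ we have $|J|\le2\mathbb E|J|$. Some outcome thus has both properties. ∎

**Lemma 3.** *Some $J$ with $|J|\le\kappa(\mathcal C)$ satisfies $\mathcal C_J=\{0\}$.*

*Proof.* Choose $a\in\mathcal C\cap[-1,1]^D$ so that $J=\{j:|a_j|=1\}$ is as large as possible. Suppose that $0\ne a'\in\mathcal C_J$, and take the largest $t\ge0$ for which $a+ta'$ stays in the cube. This vector lies in $\mathcal C$, agrees with $a$ on $J$, and has a further coordinate equal to $\pm1$. That contradicts the choice of $a$, so $\mathcal C_J=\{0\}$.

If $J$ is nonempty, then $0<\|a\|_4^4\le\|a\|_2^2$. Hence $|J|\le\|a\|_2^2\le\|a\|_2^4/\|a\|_4^4\le\kappa(\mathcal C)$. ∎
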